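# Near-Optimal Estimation from Mergeable Summaries of Distributed Traces

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial trace sampling lets every service choose its own sampling rate and still yields unbiased estimates of sums over traces. We ask how much accuracy the same local resources could buy if they were spent differently. We answer this for traces drawn from a fixed finite set of span-count vectors and for summaries whose merge operation is associative and commutative. For every quantity, every known workload, and every assignment of bit budgets to services, one explicit integral gives the smallest worst-case variance of nearly unbiased estimation, up to a polylogarithmic factor in the budgets. A related formula covers biased estimation. The integral is governed by the integer lattices that the frequent traces generate. It is attained by a single summary that depends neither on the quantity nor on the workload, and it can be zero when sampling has large variance. We also determine, up to logarithmic factors, the cost of exact answers to integer-valued queries when sufficiently many hosts may run an arbitrary interactive protocol.

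## 1 Introduction

A distributed trace records the operations, called spans, that one request triggers in different services. Many questions about a system are sums over traces, such as the number of requests that called one service but not another. No single service can evaluate such a sum, and shipping all spans to a collector is often too expensive. Each service must reduce its data within its own budget, without knowing what the others have seen.

Sampling is the usual way to do this. Its variance is well understood, but that does not tell us whether the error is caused by the budgets or by the decision to sample. This work separates the two.

### 1.1 Overview

We describe a trace by its *shape*, the vector that counts its spans of each type. The set of possible shapes is fixed and finite, and constants may depend on it. A *workload* gives an upper bound on the number of traces of each shape and is known to the collector. Workloads and budgets are arbitrary and may differ by any number of orders of magnitude.

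Our main result, Theorem 1, determines the optimal error over all summaries with an associative and commutative merge operation, up to a polylogarithmic factor in the budgets. At sampling rate $z$, the collector can learn the shape of every sampled trace modulo a certain lattice $L(z)$, together with the span totals of the sample. A telescoping estimator combines this information over all rates. We prove that no such summary can do substantially better for any quantity.

Theorem 2 drops all restrictions on the algorithm. For integer-valued quantities and a sufficiently large constant number of hosts, it gives the communication needed for an exact answer, up to logarithmic factors.

### 1.2 Partial Trace Sampling

Ertl [7] considers a uniform random number that is shared within a trace and compared with an individual rate for each span. He gives an unbiased estimator for any quantity $q$. For one trace, its variance is

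$$\int_0^1 \bigl(q(\text{trace})-q(\text{spans with rate above } z)\bigr)^2\,\frac{dz}{z^2}. \tag{1}$$

Related telescoping estimators are due to Cohen [4] and to Rhee and Glynn [13]. We keep this estimator and the form of (1), but change what is observed at rate $z$.

### 1.3 Sketches

Linear encodings can cancel what different sites have in common. This idea goes back to Körner and Marton [9], and decoding with side information goes back to Slepian and Wolf [14]. Hashed counters at geometric sampling levels have been used for set expressions [8] and set differences [6]. Wang [15] shows that linear sketches can be exponentially smaller than samples for certain functions of a scalar frequency. Linear invariants of event counts have also been used to find anomalies in logs [10].

Our summary is assembled from these known parts. The new elements are the lattices that describe what can be decoded under unequal budgets, and the proof that they capture everything useful.

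### 1.4 Lower Bounds

Tight accuracy bounds are known for particular quantities, including distinct counts [16] and the intersection of two sets [11]. Those bounds hold for arbitrary one-way protocols. Pettie and Wang [12] compare Fisher information with entropy for a class of cardinality sketches.

The closest general results are those of Braverman, Chestnut, Woodruff, and Yang [3]. They characterize nearly all functions of one frequency whose sums can be approximated in subpolynomial space. Their Theorem 51 states a linear memory bound for detecting a scalar frequency that is a fixed integer combination of the allowed ones. The role of integer combinations in detection is therefore due to them, and our Lemma 9 is a counterpart for vectors.

We are not aware of earlier matching error bounds for all quantities of a count vector, for all workloads and local budgets.

## 2 Methodology

There are $d$ span types, each belonging to one of $k$ services. A type may encode any discrete attribute available to the span, such as its operation, status, or call path. Let $\mathcal S\subset\mathbb N^d\setminus\{0\}$ be a fixed set of $m$ shapes. An input assigns a shape $x^{(i)}\in\mathcal S\cup\{0\}$ to each trace identifier $i\in\{1,\dots,U\}$, where $0$ means that the identifier is unused.

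A *mergeable summary* with budgets $B=(B_1,\dots,B_k)$ gives service $j$ a commutative monoid $M_j$ with at most $2^{B_j}$ elements. A span of type $a$ with identifier $i$ is mapped to an element $\varphi(i,a)$ of the monoid of its service. Each service reports the sum of these elements. The monoids and $\varphi$ may depend on shared randomness, which is not charged to the budgets.

Thus a report does not depend on the order of the spans or on their distribution over replicas. Linear sketches, HyperLogLog, and bottom-$k$ samples have this form. So does partial trace sampling with type-dependent rates, if a sample that exceeds the budget is replaced by an overflow symbol. The notion of mergeability in [1] is weaker, since it allows order-dependent results.

We number the services so that $B_1\ge\dots\ge B_k\ge1$. Logarithms have base 2.

### 2.1 Estimation Problem

Given a quantity $q:\mathcal S\to\mathbb R$, extended by $q(0)=0$, we want to estimate

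$$w=\sum_i q(x^{(i)}).$$

A workload consists of positive integers $\lambda_x$ for $x\in\mathcal S$, with $N=\sum_x\lambda_x\le U$. An input is *admissible* if it has at most $\lambda_x$ traces of each shape $x$. An estimator is any function of the reports and the shared randomness. It may depend on $q$ and $\lambda$. Bias and error refer to the shared randomness, for a fixed input.

### 2.2 Estimation by Example

Take two services with one type each, $\mathsf a$ and $\mathsf b$, and budget $B$ each. Suppose that there are $n$ traces of shape $\mathsf a+\mathsf b$ and $\lambda\ll n$ traces of each of the shapes $\mathsf a$ and $\mathsf b$. We count the traces of shape $\mathsf a$. Ignoring logarithms, sampling can afford the rate $B/n$, which gives variance about $\lambda n/B$.

Now let both services count their spans in cells chosen by hashing the identifier. When the collector subtracts the two tables, all frequent traces cancel. The rate can then be raised to $\min(1,B/\lambda)$, and the answer is exact once $B$ exceeds $\lambda$.

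The subtraction reduces shapes modulo the lattice generated by $\mathsf a+\mathsf b$. If instead $\mathsf a$ and $\mathsf b$ are both frequent, they generate all of $\mathbb Z^2$. Cancelling them then erases everything.

### 2.3 Observable Quantities

For a rate $z>0$, define

$$F_j(z)=\{0\}\cup\{x\in\mathcal S: z\lambda_x>B_j\}.$$

These shapes are too frequent for service $j$ to list. Note that $F_1\subseteq\dots\subseteq F_k$. Let $\pi_j$ be the projection onto the types of services $1,\dots,j$, with $\pi_0=0$. Writing $\langle\cdot\rangle$ for the generated subgroup of $\mathbb Z^d$, put $K_0=\{0\}$ and

$$K_j=K_{j-1}+\bigl\langle\,x-y:\ x,y\in F_j(z),\ \pi_{j-1}(x-y)\in\pi_{j-1}K_{j-1}\,\bigr\rangle,\qquad L(z)=K_k. \tag{2}$$

A difference is lost if both shapes are too frequent for service $j$ and the services with larger budgets cannot tell them apart. For equal budgets, $L(z)$ is simply the lattice generated by the frequent shapes.

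Let $\mathcal G(z)$ be the space of functions on $\mathcal S$ of the form

$$f(x)=\ell(x)+g(x+L(z)), \tag{3}$$

where $\ell$ is linear and $g$ is any real function on $\mathbb Z^d/L(z)$ that vanishes at the zero class. By induction in (2), $L(z)$ grows with $z$, so $\mathcal G(z)$ shrinks. Define

$$D(z)=\min_{f\in\mathcal G(z)}\sum_{x\in\mathcal S}\lambda_x\bigl(q(x)-f(x)\bigr)^2,\qquad V(q;B)=\int_0^1D(z)\,\frac{dz}{z^2}. \tag{4}$$

The function $D$ is nondecreasing and vanishes for $z\le1/N$. It changes only at the points $B_j/\lambda_x$, so $V$ is obtained from at most $km$ least-squares problems.

### 2.4 New Estimation Approach

Fix a failure probability $\delta\le1/2$, a large constant $C_0$, and $\Lambda=\lceil\log U\rceil$. Let $b_j$ be the smallest power of two above $C_0(B_j+\log(U/\delta))$. Every identifier has an independent uniform number $R_i\in[0,1)$. For each of $\lceil C_0\log(U/\delta)\rceil$ rows, it also has an independent uniform hash value modulo $b_1$.

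For each level $l=0,\dots,\Lambda$, service $j$ keeps a table with these rows and $b_j$ cells per row, as in a Count-Min sketch [5]. A cell holds one counter for each type of the service. If $R_i<2^{-l}$, a span with identifier $i$ increments its counter in one cell of each row, selected by the hash value modulo $b_j$. Counters are taken modulo a number of size $O(U)$, large enough that they never wrap on an input.

Let $q_l$ be the minimizer in (4) for $z=2^{-l-1}$, and let $q_{-1}=0$. Then $q_\Lambda=q$. The ideal estimate is

$$W_{\rm new}=\sum_{l=0}^{\Lambda}2^l\sum_{i:R_i<2^{-l}}(q_l-q_{l-1})(x^{(i)}). \tag{5}$$

Since $q_l-q_{l-1}\in\mathcal G(2^{-l-1})$, each inner sum needs only span totals and residue classes. Algorithm 1 recovers these classes, starting with the largest budget.

**Algorithm 1: Estimation.** Set $W\gets0$. For $l=0,\dots,\Lambda$, do the following.

1. Let $I=\{i:R_i<2^{-l}\}$, and compute $F_j$ and $K_j$ for $z=2^{-l-1}$.
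2. For $j=1,\dots,k$, find $\pi_jx^{(i)}$ modulo $\pi_jK_j$ for all $i\in I$:
   - Choose $y_i\in F_j$ whose projection $\pi_{j-1}y_i$ lies in the class found for $j-1$. If there is none, choose $y_i=0$.
   - Fold the level-$l$ tables of services $1,\dots,j$ to $b_j$ cells per row. Subtract the contributions of all $\pi_jy_i$, and reduce each cell modulo $\pi_jK_j$.
   - For each $i$, add the most common value among its cells to $\pi_jy_i$.
3. Write $q_l-q_{l-1}$ in the form (3), and add the $l$-th term of (5) to $W$.

### 2.5 Optimality

An estimator that accepts bias can ignore a part $p$ of the quantity. The resulting error is described by

$$V^*(q;B)=\inf_{p:\mathcal S\to\mathbb R}\Bigl[V(q-p;B)+\Bigl(\sum_x\lambda_x|p(x)|\Bigr)^2\Bigr].$$

The infimum is attained, since the bracket is continuous and coercive in $p$.

**Theorem 1.** *There is a constant $C$, depending only on $\mathcal S$ and the assignment of types to services, such that the following holds for all $q$, $\lambda$, $B$, and $U\ge N$.*

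*(a) The summary of Section 2.4 uses at most $CB_j\log^4(U/\delta)$ bits for service $j$ and does not depend on $q$ or $\lambda$. On every admissible input, Algorithm 1 returns $W_{\rm new}$ with probability at least $1-\delta$. The estimate $W_{\rm new}$ is unbiased and has variance at most $V(q;B)$.*

*(b) There is $\beta_0>0$, independent of $\lambda$, $B$, and $U$, with the following property. For every mergeable summary with budgets $B$, every estimator with absolute bias at most $\beta_0$ on all admissible inputs has mean squared error at least $V(q;CB)$ on some admissible input.*

*(c) For every mergeable summary with budgets $B$, every estimator has mean squared error at least $V^*(q;CB)/C$ on some admissible input.*

Both lower bounds are matched by (a). We always have $|W_{\rm new}|\le \mathrm{poly}(U)\max|q|$. Truncating the output at this bound makes the bias at most $\delta\,\mathrm{poly}(U)\max|q|$, which is below $\beta_0$ for polynomially small $\delta$. For (c), apply the algorithm to the best $q-p$ and truncate at $N\max|q|$. The mean squared error is then at most $V^*(q;B)+4\delta N^2\max|q|^2$.

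The lower bound has two main steps. First, a random background of frequent traces hides a change of one trace by a fixed element of $L(z)$, up to squared Hellinger distance $O(z)$. This alone hides only about $1/z$ changes, which is too few. Second, every perturbation of the shape frequencies that is orthogonal to $\mathcal G(z)$ is a sum of products of two differences. One factor is absorbed by the background, and the other by the randomness of the changed trace itself. Contributions of different traces then become orthogonal, and a Cramér–Rao argument gives the correct order.

### 2.6 Estimating Counts

The table shows four workloads. Each frequent shape has bound $n$, each rare shape has bound $\lambda\le n$, and all budgets equal $B\le n/2$. The quantity counts the first rare shape. The last column follows from Theorem 2 below and omits logarithms.

| Frequent shapes | Rare shapes | Order of $V$ | Bits for an exact interactive answer |
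|---|---|---|---|
| $\mathsf a+\mathsf b$ | $\mathsf a,\ \mathsf b$ | $\lambda\max(0,\lambda/B-1)$ | $\lambda$ |
| $\mathsf a+\mathsf b,\ \mathsf b+\mathsf c,\ \mathsf a+\mathsf c$ | $\mathsf a+\mathsf b+\mathsf c$ | $\lambda\max(0,\lambda/B-1)$ | $\lambda$ |
| $\mathsf a,\ \mathsf b$ | $\mathsf a+\mathsf b$ | $\lambda n/B$ | $n$ |
| $\mathsf a,\ \mathsf b$ | $\mathsf a+\mathsf c,\ \mathsf b+\mathsf c$ | $\lambda n/B$ | $\lambda$ |

In the second row, the rare shape lies in the real span of the frequent shapes but not in their lattice. It is exposed by its odd number of spans. In the last two rows, plain sampling already has the optimal variance up to logarithms.

Unequal budgets can change the answer completely. Suppose the three types belong to three services and the frequent shapes are $\mathsf a$, $\mathsf b$, and $\mathsf a+\mathsf b+\mathsf c$. These generate $\mathbb Z^3$. However, if the first two budgets are at least $n$ and the third is $\lambda$, then (2) gives $L(1)=\{0\}$. Every quantity is then computed exactly with high probability, although the third service could list only a small fraction of its spans.

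### 2.7 Back Channels

Some tracing systems let the collector request data after the fact [17]. To model this, distribute the spans arbitrarily over hosts that share randomness and broadcast arbitrary messages in any number of rounds. The messages and the shared randomness must determine the answer.

Order the shapes $x_1,\dots,x_m$ so that their bounds satisfy $\lambda_1\ge\dots\ge\lambda_m$. Call $q$ *linear* on a set if it agrees there with a linear function on $\mathbb R^d$. If $q$ is linear on $\mathcal S$, span totals determine $w$.

**Theorem 2.** *Fix $\mathcal S$, an integer-valued $q$ that is not linear on $\mathcal S$, and a sufficiently large number of hosts. Let $t$ be the smallest index such that $q$ is not linear on $\mathcal S\cap\langle x_1,\dots,x_t\rangle$. Computing $w$ exactly with probability at least $3/4$ on every admissible input requires $\Omega(\lambda_t)$ bits in total, and $O(\lambda_t\log^2U)$ bits suffice.*

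The hosts can simulate a streaming algorithm by passing on its state. A central processor that makes $p$ passes over arbitrarily ordered spans therefore needs $\Omega(\lambda_t/p)$ bits of memory for this task.

### 2.8 Practical Considerations

The services only increment counters, so they need no orchestration and no knowledge of future queries. The workload is used only at the collector. Overestimating it preserves the guarantee of Theorem 1(a), with a larger $V$. Underestimating it may cause decoding to fail.

We have not optimized the logarithmic factors or the running time, and Algorithm 1 enumerates the identifier range. The constant in the lower bound depends on the sizes of integer relations among the shapes. The results are therefore not uniform over growing sets of shapes.

## 3 Conclusion

For a fixed finite set of shapes and a known workload, the variance formula of partial trace sampling becomes optimal among mergeable summaries once subsets of spans are replaced by residue classes and span totals. This holds for every quantity and all local budgets, up to a polylogarithmic factor in those budgets. For order-dependent or interactive algorithms, we have determined only the cost of exact answers. Their optimal approximation error remains open, as does the best error when the workload is unknown.

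## Proofs

Lemmas 1 and 2 prove Theorem 1(a). The size bound follows by multiplying the numbers of levels, rows, cells, and counter bits. Lemmas 3 to 8 prove parts (b) and (c). Lemmas 9 and 10 prove Theorem 2.

**Lemma 1.** *On an admissible input, Algorithm 1 returns (5) with probability at least $1-\delta$.*

*Proof.* Fix $l$ and $j$. Define the $y_i$ from the correct classes for $j-1$ by a fixed rule, so that they do not depend on the hash values. If $x^{(i)}\in F_j$, then $x^{(i)}-y_i\in K_j$ by (2). Hence the residual $\pi_j(x^{(i)}-y_i)$ modulo $\pi_jK_j$ can be nonzero only if $x^{(i)}\notin F_j$.

The expected number of such $i\in I$ is at most $2mB_j$. By the Chernoff bound, their number exceeds $b_j/4$ with probability at most $2^{-b_j/4}$. Otherwise, each cell of an identifier $i\in I$ contains exactly the residual of $i$ with probability at least $3/4$, independently over rows. The majority is then wrong with probability exponentially small in the number of rows.

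For large $C_0$, a union bound over $l,j,i$ and induction on $j$ show that all classes are correct with probability at least $1-\delta$. The span totals of a level are the row sums of its tables. ∎

**Lemma 2.** *On an admissible input, $W_{\rm new}$ is unbiased and has variance at most $V(q;B)$.*

*Proof.* This is the computation of [7]. Let $Q$ be the contribution of one trace, and evaluate all functions at its shape. The expectation telescopes to $\mathbb EQ=q$. The weights $2^l\mathbf 1[R_i<2^{-l}]$ of levels $l$ and $l'$ have expected product $2^{\min(l,l')}$. Therefore

$$\mathbb EQ^2=\sum_{l=0}^\Lambda2^l\bigl((q-q_{l-1})^2-(q-q_l)^2\bigr)=q^2+\sum_{l<\Lambda}2^l(q-q_l)^2 .$$

Traces contribute independently, so the total variance is at most $\sum_l2^lD(2^{-l-1})$. This is at most $V(q;B)$, because $D$ is nondecreasing and $\int_{2^{-l-1}}^{2^{-l}}z^{-2}dz=2^l$. ∎

**Notation for the lower bounds.** For finite measures let $H^2(P,P')=\sum_s(\sqrt{P(s)}-\sqrt{P'(s)})^2$. We use the following standard facts. $H$ is a metric, and for probability measures it is at least the total variation distance. $H^2$ is jointly convex and does not increase when the same random map is applied to both measures. If a fair bit selects between the laws $P$ and $P'$, its mutual information $I$ with the observation satisfies

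$$\tfrac12H^2(P,P')\le I\le2H^2(P,P'). \tag{6}$$

The first inequality is proved in [2]. The second follows by bounding relative entropy by the $\chi^2$ divergence.

Fix the shared randomness. Write $M=\prod_jM_j$ and $\Phi_i(u)=\sum_au_a\varphi(i,a)\in M$ for $u\in\mathbb N^d$. This is defined even if $u$ is not in $\mathcal S$. Fix sets $\{0\}\subseteq F_1\subseteq\dots\subseteq F_k\subseteq\mathcal S\cup\{0\}$, their lattices (2), and a number $\varepsilon>0$.

A *layer* contains $\lfloor B_j/\varepsilon\rfloor$ slots for every $j$ and every pair of distinct $x,y\in F_j$. Each of these slots independently holds a trace of shape $x$ or $y$ with equal probability. A *background* consists of $T$ independent layers. Its slots and one further slot, the *probe*, receive distinct identifiers by a uniformly random injection $\iota$. Let $S\in M$ be the summary of the background and $i$ the identifier of the probe. Define

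$$\Delta_T(u,v)=\mathbb E_\iota\,H^2\bigl(S+\Phi_i(u),\,S+\Phi_i(v)\bigr),$$

where the laws are conditional on $\iota$. Let $\Delta_T^{<j}$ be the same expression for the reports of services $1,\dots,j-1$ only. Both are nonincreasing in $T$, and $\Delta_T^{<j}\le\Delta_T$.

Write $u\approx v$ if there are $T$ and $C$ such that $\Delta_T(u,v)\le C\varepsilon$ for all $\varepsilon$, all budgets, all summaries with those budgets, and all $U$ large enough to hold the slots. This is an equivalence relation, and $u\approx v$ implies $u+c\approx v+c$ for $c\in\mathbb N^d$.

Constants below may depend on the vectors named in a statement, but never on $\varepsilon$, $\lambda$, $B$, $U$, or the summary. There are only finitely many families $(F_j)$ and orders of the services, so constants can be chosen uniformly over these.

**Lemma 3.** *Let $x,y\in F_j$ be distinct, with $x=u+c$ and $y=v+c$ for some $u,v,c\in\mathbb N^d$. Then*

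$$\Delta_{T+1}(u,v)\le4\Delta_T^{<j}(u,v)+2k\varepsilon .$$

*Proof.* Take the probe and the slots of layer $T+1$ that belong to $j$ and $\{x,y\}$. These are $n\ge B_j/\varepsilon$ slots, with identifiers $i_1=i,i_2,\dots,i_n$. Let $Y_1,\dots,Y_n$ be independent and uniform on $\{u,v\}$. With $S'$ the summary of the first $T$ layers, put $Z=S'+\sum_l\Phi_{i_l}(Y_l)$.

All mutual informations below are conditional on $\iota$. The $Y_l$ are independent and the $n$ slots are exchangeable. Moreover, components $j,\dots,k$ of $Z$ have entropy at most $kB_j$. Hence

$$nI(Y_1;Z)\le I(Y;Z)\le I(Y;Z_{<j})+kB_j\le\sum_lI(Y_l;Z_{<j}\mid Y_{-l})+kB_j,$$

where $Y_{-l}$ denotes all the variables except $Y_l$. Given $Y_{-l}$, the value $Z_{<j}$ is a function of $(S'+\Phi_{i_l}(Y_l))_{<j}$. By (6), each term of the sum is at most $2\Delta_T^{<j}(u,v)$. Thus $I(Y_1;Z)\le2\Delta_T^{<j}(u,v)+k\varepsilon$.

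Adding $\sum_{l\ge2}\Phi_{i_l}(c)$ and the remaining slots of layer $T+1$ to $Z$ produces $S+\Phi_i(Y_1)$. Data processing and (6) finish the proof. ∎

Call a type of service $j$ *common* if it occurs in some shape of $F_j$. Call a vector common if it is supported on common types. Write $|c|=\sum_ac_a$, and let $e^+$ and $e^-$ be the positive and negative parts of $e\in\mathbb Z^d$.

**Lemma 4.**

*(i) If $c\in\mathbb N^d$ is common and $T\ge|c|$, then $\Pr(S\notin\Phi_i(c)+M)\le2k|c|\varepsilon$.*

*(ii) If $c\in\mathbb N^d$ is common, then $u+c\approx v+c$ implies $u\approx v$.*

*(iii) Every $e\in L$ is common and satisfies $e^+\approx e^-$.*

*Proof.* (i) Let type $a$ of service $j$ occur in $x\in F_j$. Apply Lemma 3 with $T=0$, $u=x$, and $v=y=0$ to the summary in which all other services report nothing. For one layer, the expected $H^2$ between $S_j$ and $S_j+\Phi_i(x)_j$ is at most $2k\varepsilon$. The second variable always lies in $\varphi(i,a)+M_j$. The mass of one law outside the support of another is at most their $H^2$. So $S_j\in\varphi(i,a)+M_j$ except with probability $2k\varepsilon$. Now use one layer for each span of $c$.

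(ii) Write $S=S'+S''$, where $S'$ comes from $|c|$ layers and $S''$ from $T$ further layers. Condition on $\iota$ and $S'$. If $S'=s+\Phi_i(c)$ for some $s$, the two variables to be compared arise by adding $s$ to $S''+\Phi_i(u+c)$ and $S''+\Phi_i(v+c)$. Otherwise use $H^2\le2$. Convexity and (i) give

$$\Delta_{T+|c|}(u,v)\le\Delta_T(u+c,v+c)+4k|c|\varepsilon.$$

(iii) The common vectors $e$ with $e^+\approx e^-$ form a group. Indeed, we can add two such relations and cancel the overlap by (ii). Assume that this group contains $K_{j-1}$, and let $e=x-y\ne0$ be a generator in (2). Choose $e'\in K_{j-1}$ with $\pi_{j-1}e'=\pi_{j-1}e$.

The types of services before $j$ that occur in $e$ also occur in $e'$, so they are common. Its other types are common because $x,y\in F_{j'}$ for all $j'\ge j$. Furthermore,

$$\Delta_T^{<j}(e^+,e^-)=\Delta_T^{<j}(e'^+,e'^-)\le\Delta_T(e'^+,e'^-).$$

Lemma 3, with $c$ the coordinatewise minimum of $x$ and $y$, gives $e^+\approx e^-$. The claim follows by induction on $j$. ∎

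Write $[u]$ for the basis elements of the group ring $\mathbb R[\mathbb Z^d]$, so that $[u][v]=[u+v]$ and $[0]=1$. Let $\mathcal G$ be the space (3) for the lattice $L$. Orthogonality refers to $f\cdot h=\sum_{x\in\mathcal S}f(x)h(x)$.

**Lemma 5.** *Let $h\perp\mathcal G$ be supported on $\mathcal S'\subseteq\mathcal S$. There are elements $g_x$ in the span of $\{[e]-1:e\in L\}$ such that*

$$\sum_{x\in\mathcal S'}h(x)([x]-1)=\sum_{x\in\mathcal S'}([x]-1)\,g_x. \tag{7}$$

*Proof.* A linear functional on the ring is a function $f:\mathbb Z^d\to\mathbb R$. It suffices to show that every functional that annihilates all products $([x]-1)([e]-1)$, with $x\in\mathcal S'$ and $e\in L$, also annihilates the left side. Subtracting a constant, assume $f(0)=0$. Then

$$f(x+e)=f(x)+f(e)\qquad(x\in\mathcal S'\cup\{0\},\ e\in L).$$

Let $x,y\in\mathcal S'\cup\{0\}$ with $x-y\in L$. Expanding $f(x+e)=f(y+(x-y+e))$ gives $f(x)+f(e)=f(y)+f(x-y+e)$. Taking $e=0$ shows $f(x)-f(y)=f(x-y)$. It follows that $f(x-y+e)=f(x-y)+f(e)$ for all $e\in L$.

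So $f$ is additive on the lattice generated by these differences, and agrees there with a linear function $\ell$. The function $f-\ell$ vanishes at $0$ and takes equal values on elements of $\mathcal S'\cup\{0\}$ that are congruent modulo $L$. Hence $f$ agrees on $\mathcal S'$ with a member of $\mathcal G$, and $f\cdot h=0$. ∎

Given $\iota$, the subring $\mathbb R[\mathbb N^d]$ acts on signed measures on $M$. The element $[u]$ pushes a measure forward along $s\mapsto s+\Phi_i(u)$. Let $P$ be the law of $S$ given $\iota$, and write $vP$ for the measure with density $v$ with respect to $P$.

**Lemma 6.** *For $h$ as in Lemma 5, there are constants $T$ and $C$ with the following property. With $T$ layers, for every $\iota$ there are functions $v_x:M\to\mathbb R$ and a number $\eta\in[0,1]$ such that*

$$\sum_{x\in\mathcal S'}h(x)([x]-1)P=\sum_{x\in\mathcal S'}([x]-1)(v_xP), \tag{8}$$

$$\mathbb E[v_x(S)\mid\iota]=\eta\,h(x),\qquad \mathbb E\,v_x(S)^2\le C\varepsilon,\qquad\mathbb E\,\eta\le C\varepsilon. \tag{9}$$

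*Proof.* Write $g_x=\sum_{e\in E}\gamma_{x,e}[e]$, where $E\subset L$ is finite, $0\in E$, and $\sum_e\gamma_{x,e}=0$. By Lemma 4(iii), there is a common $c\in\mathbb N^d$ such that $c+e\in\mathbb N^d$ and $c+e\approx c$ for all $e\in E$.

Split $S=S'+S''$ as in Lemma 4(ii), with enough layers in $S''$ for all these relations. Whenever possible, choose $s_0$ with $S'=s_0+\Phi_i(c)$, as a function of $S'$ and $\iota$. Let $\nu$ be the subprobability law of $s_0+S''$ on this event, given $\iota$.

Then $[c]\nu\le P$, and the missing mass has expectation $O(\varepsilon)$ by Lemma 4(i). This mass bounds $H^2([c]\nu,P)$. Convexity and $c+e\approx c$ give $\mathbb EH^2([c+e]\nu,[c]\nu)=O(\varepsilon)$. With $A_e=[c+e]\nu$, we conclude that

$$\mathbb EH^2(A_e,P)=O(\varepsilon)\qquad(e\in E).$$

Obtain $\nu'$ from $\nu$ by deleting every $s$ such that $A_e>4P$ at the point $s+\Phi_i(c+e)$ for some $e\in E$. Wherever $A_e>4P$, we have $A_e\le4(\sqrt{A_e}-\sqrt P)^2$. The deleted mass is therefore at most $4\sum_eH^2(A_e,P)$. So $\eta=1-\nu'(M)$ has expectation $O(\varepsilon)$, and $\mathbb EH^2([c+e]\nu',P)=O(\varepsilon)$.

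By construction $[c+e]\nu'\le4P$. We can thus write

$$[c+e]\nu'=(1+\xi_e)P,\qquad-1\le\xi_e\le3.$$

Each $\xi_e$ has mean $-\eta$ under $P$. Since $\xi_e^2\le9(\sqrt{1+\xi_e}-1)^2$, we also have $\mathbb E\xi_e(S)^2=O(\varepsilon)$.

Multiplying (7) by $[c]$ gives an identity in $\mathbb R[\mathbb N^d]$, which we apply to $\nu'$. We have $P=[c]\nu'-\xi_0P$ and $([c]g_x)\nu'=\sum_e\gamma_{x,e}\xi_eP$. Hence (8) holds with

$$v_x=-h(x)\xi_0+\sum_e\gamma_{x,e}\xi_e .$$

The properties of the $\xi_e$ give (9). ∎

Now fix a randomized summary and an estimator $W$. Let $\beta$ be its largest absolute bias and $\sigma^2$ its largest mean squared error over admissible inputs. We may assume $\sigma<\infty$. Order the shapes as in Section 2.7.

**Lemma 7.** *Let $h$ be supported on $\mathcal S'=\{x_1,\dots,x_t\}$. There are constants $C$ and $r_0\in(0,1]$ such that $h\perp\mathcal G(r)$ and $r\le r_0$ imply*

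$$\lambda_t\,|q\cdot h|\le C\bigl(\beta+\sigma\sqrt{\lambda_tr}\bigr).$$

*Proof.* Rescale so that $\sum_x|h(x)|\le1/(2m+2)$. For $\theta\in[-1,1]$, define a law on $\mathcal S'\cup\{0\}$ by

$$p_\theta(x)=\frac1{t+1}+\theta h(x),\qquad p_\theta(0)=\frac1{t+1}-\theta\sum_xh(x).$$

All these probabilities are at least $1/(2m+2)$.

Take the background of Lemma 6 with $F_j=F_j(r)$ and $\varepsilon=2Tkmr$. Add $n=\lceil\lambda_t/2\rceil$ slots with independent shapes $X_1,\dots,X_n$ of law $p_\theta$. Assign all identifiers by a uniformly random injection.

If $x\in F_j$ is nonzero, then $B_j<r\lambda_x$. So at most $Tkmr\lambda_x/\varepsilon=\lambda_x/2$ background slots can hold $x$. The input is therefore always admissible, and there are at most $N\le U$ slots.

Apply Lemma 6 with each added slot $l$ as the probe, obtaining $v_{l,x}$ and $\eta_l$. Define

$$\psi=\sum_{l=1}^n\psi_l,\qquad\psi_l=\sum_{x\in\mathcal S'}\left(\frac{\mathbf 1[X_l=x]}{p_\theta(x)}-\frac{\mathbf 1[X_l=0]}{p_\theta(0)}\right)v_{l,x}(S).$$

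Given the shared randomness, the identifiers, and the background, the $\psi_l$ are independent with mean zero. By (9),

$$\mathbb E_\theta\psi^2\le Cn\varepsilon.$$

Under the same conditioning, $q(X_l)$ is the only term of $w$ that is correlated with $\psi_l$. Hence (9) also gives

$$\mathbb E_\theta[w\psi]=\sum_{l,x}q(x)\,\mathbb Ev_{l,x}(S)=n\bar\eta\;q\cdot h,\qquad\bar\eta=\mathbb E\eta_l\le C\varepsilon .$$

Given only the shared randomness and the identifiers, the reports have law $\prod_l\bigl(\sum_yp_\theta(y)[y]_l\bigr)P$. Here $[y]_l$ acts with the identifier of slot $l$, and all these operators commute. Differentiating in $\theta$ and using (8) gives

$$\sum_l\ \prod_{l'\ne l}\Bigl(\sum_yp_\theta(y)[y]_{l'}\Bigr)\sum_{x\in\mathcal S'}([x]_l-1)(v_{l,x}P).$$

This is exactly the law of the reports weighted by $\psi$. Consequently $\mathbb E_\theta[W\psi]=\frac{d}{d\theta}\mathbb E_\theta W$.

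Put $\mu(\theta)=\mathbb E_\theta(W-w)$. Since $\frac d{d\theta}\mathbb E_\theta w=n\,q\cdot h$, we obtain

$$\mathbb E_\theta[(W-w)\psi]=\mu'(\theta)+n(1-\bar\eta)\,q\cdot h .$$

Choose $r_0$ so small that $\bar\eta\le1/2$. The polynomial $\mu$ satisfies $|\mu|\le\beta$ on $[-1,1]$, so $|\mu'(\theta)|\le\beta$ for some $\theta$ in this interval. At that point, the Cauchy–Schwarz inequality gives $n|q\cdot h|/2\le\beta+\sigma\sqrt{Cn\varepsilon}$. ∎

**Lemma 8.** *Parts (b) and (c) of Theorem 1 hold.*

*Proof.* The spaces $\mathcal G(z)^\perp$ form a finite increasing chain. They are left-continuous in $z$ and trivial for small $z$. Let $\rho_t\in(0,\infty]$ be the infimum of those $z$ for which $\mathcal G(z)^\perp$ contains a vector whose last nonzero coordinate is at $x_t$. Choose such a vector $h_t$ in the first space of the chain that has one. If $\rho_t=\infty$, let $h_t$ be the unit vector at $x_t$.

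The dimension of a subspace equals the number of positions that occur as last nonzero coordinates of its vectors. So $\{h_t:\rho_t<z\}$ is a basis of $\mathcal G(z)^\perp$. Let $f_1,\dots,f_m$ be the basis dual to $h_1,\dots,h_m$. Then:

- $q=\sum_t\alpha_tf_t$ with $\alpha_t=q\cdot h_t$;
- $f_t$ vanishes on $x_1,\dots,x_{t-1}$;
- $f_t\in\mathcal G(z)$ for $z\le\rho_t$.

Only finitely many orders and chains are possible, so all these vectors can be taken from a fixed finite list. Lemma 7 then holds for all of them with the same $C$ and $r_0$. Letting $r$ decrease to $\rho_t$ gives

$$\lambda_t|\alpha_t|\le C\bigl(\beta+\sigma\sqrt{\lambda_t\rho_t}\bigr)\qquad\text{whenever }\rho_t<r_0. \tag{10}$$

Put $B'=B/r_0$. The lattice for $B'$ at rate $z$ is the lattice for $B$ at rate $r_0z$. Also $\sum_x\lambda_xf_t(x)^2=O(\lambda_t)$. Therefore

$$V(f_t;B')=0\ \text{ if }\rho_t\ge r_0,\qquad V(f_t;B')=O(\lambda_t/\rho_t)\ \text{ otherwise}. \tag{11}$$

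By (4), $\sqrt{V(\,\cdot\,;B')}$ is a seminorm.

For (b), choose $\beta_0$ so that $2C\beta_0$ is at most every nonzero value $|q\cdot h|$ with $h$ in the finite list. Since $\lambda_t\ge1$, (10) gives $\alpha_t^2\lambda_t/\rho_t=O(\sigma^2)$ whenever $\rho_t<r_0$. By (11), $V(q;B')\le C_1\sigma^2$ for a constant $C_1\ge1$. A substitution in (4) shows that $V(q;C_1B')\le V(q;B')/C_1\le\sigma^2$.

For (c), use $\beta\le\sigma$. Let $p$ be the sum of the terms $\alpha_tf_t$ with $\rho_t<r_0$ and $\lambda_t\rho_t<1$. For these terms, (10) gives $\lambda_t|\alpha_t|=O(\sigma)$, so $\sum_x\lambda_x|p(x)|=O(\sigma)$. For all other $t$ with $\rho_t<r_0$, it gives $\alpha_t^2\lambda_t/\rho_t=O(\sigma^2)$. By (11), $V(q-p;B')=O(\sigma^2)$. Hence $V^*(q;B')=O(\sigma^2)$. Both $V$ and $V^*$ are nonincreasing when the budgets are scaled up, so one constant serves for (b) and (c). ∎

**Lemma 9.** *Fix a finite set $\mathcal P$ of shapes, a shape $y\in\langle\mathcal P\rangle$, and a sufficiently large number of hosts. Let $U>n_0$. Suppose a $B$-bit protocol raises an alarm with probability at most $1/4$ on every input of at most $n_0$ traces with shapes in $\mathcal P$. Suppose it raises an alarm with probability at least $3/4$ whenever one trace of shape $y$ is added. Then $B=\Omega(n_0)$.*

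*Proof.* Write $y+v_1+\dots+v_b=u_1+\dots+u_a$ with all $u_l,v_l\in\mathcal P$. Take disjoint groups of hosts $J_0,J_1,J_2$. Group $J_0$ has one host for each span of $y$. Each of $J_1,J_2$ has one host for each span of $v_1+\dots+v_b$. A host receives only spans of its own type.

For $g=1,2$, partition $J_g$ into *columns* of shapes $v_l$, and partition $J_0\cup J_g$ into *rows* of shapes $u_l$. Call all rows and columns *lines*. Give every line $n=\lfloor n_0/(2a+2b)\rfloor$ slots with independent fair bits. If a bit is 1, every host of the line receives a span with the identifier of that slot.

As before, add a probe and assign identifiers by a random injection $\iota$. Let $\Pr_J$ describe the experiment in which exactly the hosts in $J$ also receive a span with the identifier of the probe. Fix the randomness of the protocol, let $\tau$ be the transcript, and put $\eta=(a+b)\sqrt{2B/(n+1)}$.

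*Disjoint lines are hidden.* Let $\mathcal A$ be a family of at most $a+b$ disjoint lines with union $J$. We claim that

$$(\iota,\ \text{bits of lines outside }\mathcal A,\ \tau)\ \text{ has laws within total variation }\eta\text{ under }{\Pr}_J\text{ and }{\Pr}_\emptyset. \tag{12}$$

Write $P_{J'}$ for the law of this triple under $\Pr_{J'}$. For one line $A\in\mathcal A$, treat the probe as an additional slot of $A$. Given $\iota$ and the bits of all other lines, $\tau$ carries at most $B$ bits of information about these $n+1$ exchangeable slots. So (6) gives $H^2(P_A,P_\emptyset)\le2B/(n+1)$.

Given $\iota$ and the bits outside $\mathcal A$, different lines of $\mathcal A$ have independent inputs. The probability of a transcript then factors over these lines. If $J'$ is a union of lines of $\mathcal A$ other than $A$, this gives $P_{J'\cup A}P_\emptyset=P_{J'}P_A$ pointwise. As in the cut-and-paste argument of [2],

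$$H(P_{J'\cup A},P_\emptyset)=H(P_{J'},P_A)\le H(P_{J'},P_\emptyset)+H(P_A,P_\emptyset).$$

Induction proves (12).

*The columns can be removed.* Condition on $\iota$ and all row bits. If $J$ is a union of groups, the probability of a transcript prefix is a product of three factors, one per group. For $g=1,2$, denote the factor by $\omega_g^1$ if $J_g\subseteq J$ and by $\omega_g^0$ otherwise. For an empty group both factors are 1. The factors depend only on the prefix, $\iota$, and the bits of the rows for $g$.

Call a prefix *$g$-revealing* if $\omega_g^1<\omega_g^0/2$. Let $E_g$ be the event that some prefix of $\tau$ is $g$-revealing. Summing over minimal such prefixes gives $\Pr_{J_g}(E_g)\le\Pr_\emptyset(E_g)/2$. By (12) for the columns of $J_g$, it follows that $\Pr_\emptyset(E_g)\le2\eta$.

A transmitted bit changes only the factors of the sender's group. So the first revealing prefix is revealing for exactly one $g$. Call this event $E_g'$. At the prefix that triggers $E_1'$, we still have $\omega_2^0\le2\omega_2^1$. Therefore

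$${\Pr}_{J_0}(E_1')\le2{\Pr}_{J_0\cup J_2}(E_1)\le2\bigl({\Pr}_\emptyset(E_1)+\eta\bigr)\le6\eta .$$

The middle step is (12) for the rows of $J_0\cup J_2$. It applies because $E_1$ is determined by $\iota$, $\tau$, and the bits of the rows for $g=1$. By symmetry, $\Pr_{J_0}(E_2')\le6\eta$.

Outside $E_1\cup E_2$, the full transcript satisfies $\omega_1^0\le2\omega_1^1$. Using (12) once more,

$${\Pr}_{J_0}(\text{alarm})\le12\eta+2{\Pr}_{J_0\cup J_1}(\text{alarm})\le2{\Pr}_\emptyset(\text{alarm})+14\eta .$$

Averaging over the randomness of the protocol gives $3/4\le1/2+14\eta$. Hence $B=\Omega(n+1)=\Omega(n_0)$. ∎

**Lemma 10.** *Theorem 2 holds.*

*Proof.* For the upper bound, let $L=\langle x_1,\dots,x_{t-1}\rangle$, and let $\ell$ be a linear function that equals $q$ on $\mathcal S\cap L$. At most $m\lambda_t$ traces lie outside $L$. Each host broadcasts an unsampled counter table with $4m\lambda_t$ cells in each of $O(\log U)$ rows. As in Lemma 1, reduction modulo $L$ identifies all these traces with probability at least $3/4$. The hosts then broadcast their span counts for those identifiers. The sum of $\ell$ follows from the span totals, and $q-\ell$ vanishes on all other traces.

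For the lower bound, there are $x\in\mathcal S\cup\{0\}$ and integers $n_s$ with

$$x=\sum_{s\le t}n_sx_s,\qquad\gamma=\sum_{s\le t}n_sq(x_s)-q(x)\ne0.$$

Otherwise $q$ would extend additively to $\langle x_1,\dots,x_t\rangle$ and be linear on its intersection with $\mathcal S$. If $x\in\{x_1,\dots,x_t\}$, move it to the right side to obtain a relation with $x=0$. If $x=0$, choose the signs so that $\gamma>0$.

Introduce an extra span type, the *tag*, and put $\hat q(u)=q(u)+A|u|$ for a large integer $A$. Let

$$\mathcal P=\{(x_s,\hat q(x_s)):s\le t\},\qquad y=(x,\hat q(x)+\gamma).$$

These vectors are nonnegative and nonzero, and $y\in\langle\mathcal P\rangle$. Take $n_0=\lambda_t$ in Lemma 9. Nonlinearity implies $m\ge2$, so $U\ge N>n_0$. After removing the tags, all inputs of that lemma are admissible.

Run the given protocol without the tags. Raise an alarm if the computed $w$, plus $A$ times the number of ordinary spans, differs from the number of tags modulo $|\gamma|+1$. This costs $O(1)$ further bits. Whenever $w$ is correct, it raises an alarm exactly if $y$ is present. The given protocol must send at least one bit, so Lemma 9 shows that it sends $\Omega(\lambda_t)$ bits. ∎
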